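\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Robust Surplus Extraction and the Entropy of Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $I$ risk-neutral buyers with values in $[0,1]$. She knows the joint distribution of the values, but not what the buyers know or which equilibrium they play. We characterize when she can guarantee the full surplus up to a loss that vanishes per buyer. With unlimited supply and values on a fixed finite grid, she can do so if and only if the entropy of the value profile is $o(I)$. Under any convex, downward-closed supply constraint with a bounded number of packages per buyer, she can do so if and only if some allocation fixed in advance is nearly efficient and the buyers' values for it can be approximated with $o(I)$ bits of information. In both cases sequential posted prices suffice. We also find the exact limit of the optimal guarantee per buyer when supply is proportional to $I$ and values are i.i.d.\ given a finite common state.
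\end{abstract}

\newpage

\section{Introduction}

When can a seller collect all the gains from trade without knowing anything about her buyers' information? Cr\'emer and McLean (1988) show that a seller who knows the information structure can generically do so, with side bets tailored to that structure. Du (2016) shows that this knowledge is unnecessary if many buyers compete for one good of common value: a single auction then collects almost the full surplus in every information structure and every equilibrium. His theorem leaves open which feature of the common-value model is responsible. One might expect that it is competition, since each buyer has many rivals who value the good exactly as he does.

We show that in large markets the decisive feature is that the values of many buyers can be described with few bits. The buyers need not be rivals, and their values need not be equal or positively related. Conversely, if no short description exists, then no mechanism guarantees the full surplus.

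Our mechanism is easiest to state when supply is unlimited. There are $I$ buyers, and buyer $i$ has value $v_i(\theta)\in[0,1]$ for one unit, where $\theta$ is a finite state with prior $p$ and entropy $H$. The seller fixes a small $\delta>0$ and keeps a weight on each state, starting from $\nu_1=p$. She visits the buyers in order and offers buyer $i$ the price
\begin{equation}\label{eq.intro.price}
\rho_i=\Big(\sum_\theta \nu_i(\theta)\,v_i(\theta)-2\delta\Big)^+ .
\end{equation}
She then updates and renormalizes the weights:
\begin{equation}\label{eq.intro.update}
\nu_{i+1}(\theta)\ \propto\ \nu_i(\theta)\cdot
\begin{cases}
\exp(-2\delta(1-\delta)\,v_i(\theta)) & \text{if $i$ refuses a positive price},\\
\exp(2\delta^2\,v_i(\theta)) & \text{otherwise}.
\end{cases}
\end{equation}
We call this the \emph{exponential weights mechanism}. A buyer pays only if he buys, and he knows the price when he decides. With a suitable $\delta$, the expected revenue in every information structure and every equilibrium is at least
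\begin{equation}\label{eq.intro.bound}
\sum_i \E v_i-3\,I^{2/3}H^{1/3}.
\end{equation}
The loss per buyer therefore vanishes whenever $H=o(I)$, for instance when there are $e^{o(I)}$ states. The functions $v_i$ are arbitrary. So are the signals, whose entropy is not restricted.

There is a converse. With unlimited supply and values on a fixed finite grid, the loss per buyer can vanish only if the entropy of the value profile is $o(I)$. Correlation in the sense of Cr\'emer and McLean is thus not enough: values that follow a Markov chain along the buyers, with a positive entropy rate, leave a loss proportional to $I$. The order $I^{2/3}H^{1/3}$ in \eqref{eq.intro.bound} cannot be improved by any mechanism.

Both directions extend to continuous values, several goods and scarce supply, with a rate--distortion index in place of entropy. When the index is $o(I)$, posted prices solve the seller's max-min problem up to $o(I)$ (Theorem~\ref{thm.lower}). Theorem~\ref{thm.char} gives a necessary and sufficient condition for guaranteeing the full surplus up to $o(I)$, under any convex and downward-closed supply constraint with a bounded number of packages per buyer. Because losses are measured per buyer, this characterization is informative only when the surplus is of order $I$.

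Finally, Du (2016) closes by asking about buyers with both common and private values. We study a multi-unit auction in which values are i.i.d.\ given a finite common state, and in which information about both components is unrestricted. Theorem~\ref{thm.limit} gives the exact limit of the optimal guarantee per buyer. The formula contains Du's one-buyer value and his full-surplus limit as its two extreme cases.

We follow the informationally robust approach of Bergemann, Brooks, and Morris (2017) and Du (2016). Brooks and Du (2021) solve the common-value auction for each number of buyers and obtain the optimal rate $I^{-1/2}$ for a single good. Brooks and Du (2024a) bound the optimal guarantee in general environments by two linear programs, and show that the bounds meet for auctions. The closest paper is Brooks, Du, and Zhang (2025). They show that the expected price in a large market of unit-demand buyers converges to the expected common value, so the pure common-value case of Theorem~\ref{thm.limit} is essentially theirs. They also extend their analysis of prices and welfare to values with an idiosyncratic component. To our knowledge, the sufficiency of low entropy for arbitrary value distributions, its necessity, and the general limit formula are new. Learning methods have long been used to set prices for buyers who know their own values (Kleinberg and Leighton, 2003; Balcan et al., 2008). Here a purchase reveals only a belief, which comes from an unknown information structure.

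The proofs rest on Du's dual representation of the revenue guarantee. For sufficiency, we observe that a regret bound from online learning (Cesa-Bianchi and Lugosi, 2006) holds for every state and every sequence of purchases, and so supplies a dual solution. For necessity, we read the dual variables of an arbitrary mechanism as a Markov process, following Du (2016) and Brooks and Du (2024b), and remove the payments by exponential averaging, following Brooks and Du (2021, 2024a). We deduce that if the loss is small, then the values cannot be strongly correlated with independent coin tosses. A coding argument turns this into a short description of the values.

\section{Model}

\subsubsection*{Information}

There are $I\geq1$ buyers. Each can receive one of $d$ packages, or nothing. Buyer $i$'s values for the packages form a vector $v_i\in[0,1]^d$. The profile $v=(v_1,\dots,v_I)$ lies in $V=[0,1]^{dI}$ and has a prior $p\in\Delta(V)$, which the seller knows. An \emph{information structure} is a joint distribution of $v$ and signals $(s_1,\dots,s_I)$ under which $v\sim p$. Buyer $i$ observes $s_i$. The information structure is common knowledge among the buyers and is unknown to the seller.

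\subsubsection*{Mechanism}

An allocation is a vector $x=(x_1,\dots,x_I)$, where $x_i\in\R^d_+$ lists the probabilities with which buyer $i$ gets each package; they sum to at most one. The set $X$ of feasible allocations is nonempty, compact, convex and downward closed: if $x\in X$ and $0\le x'\le x$, then $x'\in X$. \emph{Unlimited supply} is the case $d=1$ and $X=[0,1]^I$.

A mechanism has finite message sets $M_i$, an allocation rule $q:M\to X$ and payment rules $P_i:M\to\R$, where $M=\prod_iM_i$. Each $M_i$ contains an opt-out message $0$, with $q_i(0,m_{-i})=0$ and $P_i(0,m_{-i})=0$. Utilities are $U_i(v,m)=v_i\cdot q_i(m)-P_i(m)$.

\subsubsection*{Equilibrium}

A \emph{Bayes correlated equilibrium} (BCE) is a distribution $\mu\in\Delta(V\times M)$ with marginal $p$ on $V$ such that
\begin{equation}\label{eq.obedience}
\E_\mu\big[\one\{m_i=a\}\,\big(U_i(v,a',m_{-i})-U_i(v,m)\big)\big]\le0
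\qquad\text{for all $i$ and all } a,a'\in M_i .
\end{equation}
The BCE are exactly the distributions of $(v,m)$ that arise in some Bayes Nash equilibrium of some information structure (Bergemann and Morris, 2016).

\subsubsection*{Designer's problem}

A mechanism \emph{guarantees} $R$ if its expected revenue is at least $R$ in every BCE. Let $\Pi^*\geq0$ be the supremum of the guarantees of all mechanisms. The full surplus and the no-information surplus are
\[
\bar S=\E\max_{x\in X}x\cdot v,\qquad S_0=\max_{x\in X}x\cdot\E v .
\]
The buyers may be uninformed and can opt out, so $\Pi^*\le S_0\le\bar S\le I$.

\section{Main Results}

We write $H$, $\MI$ and $\KL$ for entropy, mutual information and relative entropy, all with natural logarithms. The standard facts that we use about them are in Cover and Thomas (2006).

\begin{definition}
Let $y$ be a random vector in $[0,1]^I$. A \emph{summary} of $y$ is a random vector $u\in[0,1]^I$ jointly distributed with $y$. Its cost is
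\[
\cost(u)=\MI(y;u)+\E\sum_i(y_i-u_i)^2 .
\]
The \emph{complexity} $C(y)$ is the infimum of the costs of all summaries.
\end{definition}

This is a Lagrangian form of Shannon's rate--distortion function. Taking $u=y$ shows that $C(y)\le H(y)$ when $y$ has finite support. Rounding gives other bounds. If each $y_i$ is a $1$-Lipschitz function, in the sup norm, of $k$ common factors in $[0,1]$, then $C(y)\le k\log\lceil\sqrt I\rceil+1$. If $y_1\le\dots\le y_I$ almost surely, then rounding to multiples of $1/n$ leaves at most $(I+1)^n$ vectors, and $n=\lceil I^{1/3}\rceil$ gives $C(y)=O(I^{1/3}\log I)$.

For $x\in X$, let $y^x=(x_i\cdot v_i)_{i}$ be the buyers' values for their lots $x_i$. The general exponential weights mechanism is built from an allocation $x\in X$, a summary $u$ of $y^x$ with marginal distribution $\nu$, and a number $\delta\in(0,1/2]$. Buyer $i$ is offered the lot $x_i$ at the price $\rho_i$. Put $\xi_i=1$ if he refuses a positive price, and $\xi_i=0$ otherwise. Prices are defined recursively by
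\begin{equation}\label{eq.mechanism}
\nu_i(du)\propto\exp\Big(-2\delta\sum_{j<i}(\xi_j-\delta)u_j\Big)\nu(du),\qquad
b_i=\int u_i\,\nu_i(du),\qquad \rho_i=(b_i-2\delta)^+ .
\end{equation}
Buyer $i$ can face only finitely many prices. His message is the set of those that he accepts, and the empty set is the opt-out. The allocation is feasible because $X$ is downward closed. With unlimited supply, $x=(1,\dots,1)$ and $u=v$, this is the mechanism \eqref{eq.intro.price}--\eqref{eq.intro.update}.

\begin{theorem}\label{thm.lower}
The exponential weights mechanism guarantees
\[
x\cdot\E v-\frac52\,\delta I-\frac{\cost(u)}{2\delta^2}.
\]
Consequently $\Pi^*\ge x\cdot\E v-3I^{2/3}C(y^x)^{1/3}$ for every $x\in X$. In particular, if $p$ has finite support, then
\[
S_0-3I^{2/3}H(v)^{1/3}\le\Pi^*\le S_0 .
\]
\end{theorem}

Thus when $H(v)=o(I)$, no information structure can lower the seller's revenue by more than $o(I)$ below what she could earn from uninformed buyers. This holds for every $d$ and $X$.\footnote{To sell a single good of common value, take the mechanism for unlimited supply and divide all lots and prices by $I$. The guarantee is the expected value minus $O((\log I/I)^{1/3})$. So sequential posted prices for shares also attain Du's limit, although this bound is weaker than the optimal rate of Brooks and Du (2021).}

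Theorem~\ref{thm.lower} yields the full surplus if some fixed allocation is nearly efficient and has low complexity. The next theorem shows that no mechanism yields it otherwise. Define
\[
K=\inf_{x\in X}\big\{\bar S-x\cdot\E v+C(y^x)\big\},\qquad \ell=\frac{\bar S-\Pi^*}{I}.
\]
The index $K$ depends only on the prior and the feasible set. The number $\ell\in[0,1]$ is the unavoidable loss per buyer.

\begin{theorem}\label{thm.char}
For every $I$, $d$, $X$ and $p$,
\[
\ell\le4\,(K/I)^{1/3}\qquad\text{and}\qquad K/I\le6\sqrt{d\,\ell\log(e/\ell)},
\]
where the last expression is $0$ at $\ell=0$. Hence, along any sequence of markets with $d$ bounded, $\bar S-\Pi^*=o(I)$ if and only if $K=o(I)$. In that case exponential weights mechanisms guarantee $\bar S-o(I)$.
\end{theorem}

With unlimited supply we obtain sharp bounds. The converse then applies even to a seller who knows the information structure and selects the equilibrium.

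\begin{theorem}\label{thm.unlimited}
Suppose supply is unlimited. Then
\[
\tfrac16\,C(v)\le\bar S-\Pi^*\le3I^{2/3}C(v)^{1/3}.
\]
There is an information structure with independent binary signals in which every equilibrium of every mechanism has revenue at most $\bar S-C(v)/6$.

Both bounds are tight up to constants. There is a universal $c_0>0$ such that, for all integers $1\le k\le I/2$, some prior has $C(v)\ge k/4$ and $\bar S-\Pi^*\le k/2$, and another has $C(v)\le H(v)\le k$ and $\bar S-\Pi^*\ge c_0I^{2/3}k^{1/3}$.
\end{theorem}

\begin{corollary}\label{cor.entropy}
Suppose supply is unlimited and all values lie in a finite subset of $[0,1]$ that does not depend on $I$. Then $\bar S-\Pi^*=o(I)$ if and only if $H(v_1,\dots,v_I)=o(I)$.
\end{corollary}

For example, if $v_1,v_2,\dots$ is a stationary process on a finite grid, then the loss per buyer vanishes exactly when the process has entropy rate zero.

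\section{Duality Approach to Surplus Extraction}

Given a mechanism and rates $\alpha_i(m_i'\mid m_i)\ge0$, Du's \emph{virtual revenue} is
\[
\Rev(v,m)=\sum_iP_i(m)+\sum_i\sum_{m_i'}\alpha_i(m_i'\mid m_i)\big(U_i(v,m_i',m_{-i})-U_i(v,m)\big).
\]
The following lemma is his duality result, stated for a general prior. We use it with $f=0$, except in Lemma~\ref{lem.menu}.

\begin{lemma}\label{lem.dual}
For every mechanism and every $f:M\to\R$,
\[
\min_{\mu\ \mathrm{BCE}}\E_\mu\Big[\sum_iP_i(m)-f(m)\Big]=\sup_\alpha\ \E\min_m\big[\Rev(v,m)-f(m)\big].
\]
\end{lemma}

\begin{proof}
The distributions $\mu\in\Delta(V\times M)$ with marginal $p$ form a weakly compact convex set. The function $\E_\mu[\Rev-f]$ is affine and continuous in $\mu$ and in $\alpha$. Its supremum over $\alpha$ is $\E_\mu[\sum_iP_i-f]$ if $\mu$ is a BCE, and $+\infty$ otherwise. Its minimum over $\mu$ is $\E\min_m[\Rev-f]$. The minimax theorem (Sion, 1958) gives the equality.
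\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}

Write $y=y^x$ and $e_i=\xi_i-\delta$. We may assume that $\cost(u)$ is finite. Let $\nu_y$ be the conditional distribution of $u$ given $y$, and let
\[
J(y)=\KL(\nu_y\,\|\,\nu)+\int\sum_i(y_i-u_i)^2\,\nu_y(du),
\]
so that $\E J(y)=\cost(u)$.

We first prove an inequality that holds for every $y$ and every sequence $(\xi_i)$. Let $Z_i=\int\exp(-2\delta\sum_{j\le i}e_ju_j)\,\nu(du)$, with $Z_0=1$. Hoeffding's lemma states that $\log\E e^{aY}\le a\E Y+a^2/8$ for a random variable $Y\in[0,1]$. Applied under $\nu_i$, it gives
\[
\log Z_i-\log Z_{i-1}\le-2\delta e_ib_i+\tfrac12\delta^2e_i^2 .
\]
By Jensen's inequality,
\[
\log Z_I\ge-2\delta\int\sum_ie_iu_i\,\nu_y(du)-\KL(\nu_y\,\|\,\nu).
\]
Also $2\delta e_i(y_i-u_i)\ge-\delta^2e_i^2-(y_i-u_i)^2$. Combining these three inequalities and dividing by $2\delta^2$, we obtain
\begin{equation}\label{eq.regret}
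\sum_i\Big[\frac{e_i(y_i-b_i)}{\delta}+\frac34e_i^2\Big]\ge-\frac{J(y)}{2\delta^2}.
\end{equation}

Next let $R_i=P_i+\xi_i(y_i-\rho_i)/\delta$. We claim that
\begin{equation}\label{eq.oneperiod}
R_i\ge y_i+\frac{e_i(y_i-b_i)}{\delta}+\frac34e_i^2-\frac52\delta .
\end{equation}
If $\xi_i=0$, then the buyer accepts or the price is zero, so $R_i=\rho_i\ge b_i-2\delta$. The right side of \eqref{eq.oneperiod} is $b_i+\frac34\delta^2-\frac52\delta$, which is at most $b_i-2\delta$ because $\delta\le1/2$. If $\xi_i=1$, then $\rho_i=b_i-2\delta$ and $R_i=(y_i-b_i)/\delta+2$. The right side is at most $(y_i-b_i)/\delta+b_i+\frac34$. This proves the claim.

By \eqref{eq.regret} and \eqref{eq.oneperiod}, at every $(v,m)$,
\begin{equation}\label{eq.pointwise}
\sum_iR_i\ge\sum_iy_i-\frac52\delta I-\frac{J(y)}{2\delta^2}.
\end{equation}
Now fix a BCE. The price $\rho_i$ does not depend on buyer $i$'s message, and he cannot gain by accepting every price. Hence $\E[\one\{i\text{ refuses}\}(y_i-\rho_i)]\le0$. Refusals of a zero price contribute a nonnegative amount to this expectation, so $\E[\xi_i(y_i-\rho_i)]\le0$. Thus $\E P_i\ge\E R_i$, and the expectation of \eqref{eq.pointwise} gives the stated guarantee.

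If $0<C(y)\le I/8$, take $\delta=(C(y)/I)^{1/3}$ and let $\cost(u)\to C(y)$. The loss tends to $3I^{2/3}C(y)^{1/3}$. If $C(y)=0$, let $\cost(u)\to0$ and then $\delta\to0$. If $C(y)>I/8$, the claimed lower bound on $\Pi^*$ is negative. The last statement of the theorem follows from $C(y^x)\le H(y^x)\le H(v)$. \qed

\subsubsection{Intuition on Theorem \ref{thm.lower}}

Think of $b_i$ as the seller's forecast of $y_i$. Apart from error terms, \eqref{eq.regret} says that $\sum_i(b_i-y_i)\ge\delta^{-1}\sum_i\xi_i(b_i-y_i)$. If the forecasts are too high for the buyers who refuse, then they are too high for the market as a whole. Refusals are rational only if the forecasts overstate the refusing buyers' values by at least $2\delta$ on average. Each refusal therefore comes with a total overstatement of at least $2$, while the lost sale costs at most $1$. To break this link, refusals would have to be concentrated on overpriced buyers while other buyers are underpriced. Such a pattern shifts weight to the true state, and that can go on only for a limited time.

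The proof uses only the deviation to one fixed message. The guarantee thus also holds in the coarse equilibria studied by Zhang (2026). Moreover, \eqref{eq.pointwise} holds for any initial weights $\nu$. If the seller knows only that $y$ lies in a finite set $Y$, she can take $\nu$ uniform on $Y$ and $\nu_y$ degenerate at $y$. The same mechanism then gives the guarantee, with $\log|Y|$ in place of $\cost(u)$, for every prior on $Y$.

\subsection{An Upper Bound on Complexity}

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_I)$ be uniform on $\{-1,1\}^I$. The \emph{width} of a random vector $y\in[0,1]^I$ is
\[
W(y)=\max\ \E\sum_i\varepsilon_iy_i ,
\]
where the maximum is over all couplings of $y$ and $\varepsilon$. It is attained by compactness. The next lemma is a relative of Sudakov's inequality. Its proof is a feedback code in the spirit of Schalkwijk and Kailath (1966).

\begin{lemma}\label{lem.width}
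$C(y)\le2W(y)$.
\end{lemma}

\begin{proof}
Generate signs one at a time. Let $u_i=\E[y_i\mid\varepsilon_1,\dots,\varepsilon_{i-1}]$. Given $y$ and the earlier signs, let $\varepsilon_i=1$ with probability $(1+y_i-u_i)/2$. Given the earlier signs alone, this probability is $1/2$, so $\varepsilon$ is uniform. We have $\E\varepsilon_iy_i=\E(y_i-u_i)y_i=\E(y_i-u_i)^2$, and hence
\[
\E\sum_i(y_i-u_i)^2\le W(y).
\]
The relative entropy of a sign with mean $a$ with respect to a fair sign is at most $a^2$. Since $u$ is a function of $\varepsilon$, the chain rule gives
\[
\MI(y;u)\le\MI(y;\varepsilon)=\sum_i\MI(y;\varepsilon_i\mid\varepsilon_1,\dots,\varepsilon_{i-1})\le\E\sum_i(y_i-u_i)^2\le W(y).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.char}}

For $x\in X$ let $A=\bar S-x\cdot\E v\in[0,I]$. By Theorem~\ref{thm.lower},
\[
\ell\le A/I+3\,(C(y^x)/I)^{1/3}\le4\big((A+C(y^x))/I\big)^{1/3}.
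\]
This proves the first inequality, and shows that exponential weights mechanisms lose $o(I)$ when $K=o(I)$.

The second inequality is trivial if $\ell=1$, since $x=0$ gives $K\le I$. Otherwise fix $r\in(\ell,1)$. By Lemma~\ref{lem.dual} there are a mechanism and rates $\alpha$ with
\begin{equation}\label{eq.certificate}
\E\min_m\Rev(v,m)\ge\bar S-rI .
\end{equation}
From them we construct a nearly efficient allocation of small width.

\emph{Step 1: removing the payments.} For each $i$, run a continuous-time Markov chain on $M_i$ with transition rates $\alpha_i$, starting at the opt-out message. The chains are independent. For $z\in\R^I_+$, let $\bar q(z)\in X$ and $\bar P_i(z)$ be the expected allocation and payments when chain $j$ is stopped at time $z_j$, for every $j$. These functions are smooth and bounded, with bounded derivatives. Both $\bar q_i$ and $\bar P_i$ vanish when $z_i=0$. Write $\partial_i=\partial/\partial z_i$. Averaging $\Rev(v,\cdot)$ over the stopped chains and using the Kolmogorov forward equation gives, for all $v$ and $z$,
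\begin{equation}\label{eq.chain}
\min_m\Rev(v,m)\le\sum_i\big[v_i\cdot\partial_i\bar q_i(z)+\bar P_i(z)-\partial_i\bar P_i(z)\big].
\end{equation}
If $Q$ and $\psi$ are bounded Lipschitz functions on $\R_+$ and $Q(0)=0$, then integration by parts gives
\begin{equation}\label{eq.parts}
\int_0^\infty\psi(a)\big(Q(a)-Q'(a)\big)e^{-a}\,da=\int_0^\infty\psi'(a)\,Q(a)\,e^{-a}\,da .
\end{equation}
Let $z_1,\dots,z_I$ be independent exponential variables with mean one, and write $\E_z$ for the expectation over $z$ alone. Taking $\psi=1$ shows that $\E_z[\bar P_i-\partial_i\bar P_i]=0$ and $\E_z\partial_i\bar q_i=\E_z\bar q_i$. So by \eqref{eq.certificate} and \eqref{eq.chain}, \emph{every} coupling of $v$ and $z$ satisfies
\begin{equation}\label{eq.coupling}
\E\sum_iv_i\cdot\partial_i\bar q_i(z)\ge\bar S-rI .
\end{equation}
Since $\bar q(z)\in X$, every coupling also satisfies $\E[v\cdot\bar q(z)]\le\bar S$. Therefore
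\begin{equation}\label{eq.rent}
\E\sum_iv_i\cdot\big(\bar q_i(z)-\partial_i\bar q_i(z)\big)\le rI .
\end{equation}

\emph{Step 2: a nearly efficient allocation.} Let $T=\log(e/r)$ and $x_i=\E_z[\bar q_i(z)\one\{z_i<T\}]$. Then $x\in X$, because $X$ is compact, convex and downward closed. With $v$ and $z$ independent, \eqref{eq.coupling} reads $\E v\cdot\E_z\bar q\ge\bar S-rI$. Hence
\begin{equation}\label{eq.efficient}
\bar S-x\cdot\E v\le(r+e^{-T})I=(1+1/e)\,rI .
\end{equation}

\emph{Step 3: its width.} Let $f(a)=\big(\min(a,T)-\E_z\min(z_1,T)\big)/T$. Then $|f|\le1$, $\E_zf(z_1)=0$, and $f'(a)=\one\{a<T\}/T$ almost everywhere. Take a coupling of $v$ and $\varepsilon$ that attains $W(y^x)$, and fix $\eta\in(0,1]$. Given $(v,\varepsilon)$, draw the $z_i$ independently with densities $(1+\eta\varepsilon_if(z_i))e^{-z_i}$. The signs are independent and fair, so $z$ still has independent exponential coordinates. Thus \eqref{eq.rent} applies. Using \eqref{eq.parts} in the variable $z_i$, with $\psi=1+\eta\varepsilon_if$, it becomes
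\begin{equation}\label{eq.diagonal}
\frac\eta T\sum_i\E\big[\varepsilon_i\,v_i\cdot h_i^\eta(\varepsilon)\big]\le rI,\qquad
h_i^\eta(\varepsilon)=\E_z\Big[\bar q_i(z)\one\{z_i<T\}\prod_{j\ne i}\big(1+\eta\varepsilon_jf(z_j)\big)\Big].
\end{equation}
Expanding the product gives
\[
h_i^\eta(\varepsilon)=\sum_{B\subseteq\{1,\dots,I\}\setminus\{i\}}\eta^{|B|}\,h_{i,B}\prod_{j\in B}\varepsilon_j ,
\]
where the vectors $h_{i,B}\in\R^d$ do not depend on $\eta$, and $h_{i,\emptyset}=x_i$. The product in \eqref{eq.diagonal} is nonnegative and has $\E_z$-mean one. So $h_i^1(\varepsilon)$ is an average of allocations to buyer $i$, and its Euclidean norm is at most one. Parseval's identity gives $\sum_B\|h_{i,B}\|^2\le1$, and then $\E\|h_i^\eta(\varepsilon)-x_i\|^2\le\eta^2$. Since $\|v_i\|\le\sqrt d$, we conclude from \eqref{eq.diagonal} that
\begin{equation}\label{eq.widthbound}
W(y^x)=\sum_i\E[\varepsilon_i\,v_i\cdot x_i]\le\big(rT/\eta+\eta\sqrt d\big)I .
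\end{equation}

Take $\eta=\sqrt{rT}$, which lies in $[r,1]$. By \eqref{eq.efficient}, \eqref{eq.widthbound} and Lemma~\ref{lem.width},
\[
K/I\le(1+1/e)\,r+2(1+\sqrt d)\,\eta\le6\sqrt{d\,r\log(e/r)} .
\]
Letting $r\downarrow\ell$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm.unlimited}}

The upper bound is Theorem~\ref{thm.lower} with $x=(1,\dots,1)$. For the lower bounds we use the usual trade-off between rents and exclusion.

\begin{lemma}\label{lem.binary}
Suppose supply is unlimited and the signals are independent, each being low with probability $\lambda\in(0,1)$ and high otherwise. Let $v_i^L(s_{-i})$ and $v_i^H(s_{-i})$ be the expectations of $v_i$ given $s_{-i}$ and a low or a high $s_i$. In every equilibrium of every mechanism,
\[
\bar S-\E\sum_iP_i\ \ge\ \sum_i\E\min\big\{(1-\lambda)(v_i^H-v_i^L),\ \lambda v_i^L\big\}.
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_i\E[U_i+v_i(1-q_i)]$. Let $q_i^L(s_{-i})\in[0,1]$ be the expected allocation of the low type. He can opt out, the high type can imitate him, and the two types have the same beliefs about $s_{-i}$. Hence $\E U_i\ge(1-\lambda)\E[(v_i^H-v_i^L)q_i^L]$. Also $\E[v_i(1-q_i)]\ge\lambda\E[v_i^L(1-q_i^L)]$. The sum of these bounds is the expectation of a convex combination of the two terms in the minimum.
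\end{proof}

Take a coupling that attains $W(v)$, and let $a_i^\pm(\varepsilon_{-i})=\E[v_i\mid\varepsilon_i=\pm1,\varepsilon_{-i}]$. We have $a_i^+\ge a_i^-$ everywhere. Otherwise we could exchange the conditional distributions of $v$ at $(1,\varepsilon_{-i})$ and $(-1,\varepsilon_{-i})$. This would preserve both marginals and every $\E\varepsilon_jv_j$ with $j\ne i$, and would increase $\E\varepsilon_iv_i$.

Let $s_i$ be high if $\varepsilon_i=1$ and an independent fair coin for buyer $i$ lands heads. Let it be low otherwise. The signals are independent, with $\lambda=3/4$. Writing $A_i^\pm=\E[a_i^\pm\mid s_{-i}]$, we have $v_i^H=A_i^+$ and $v_i^L=(A_i^++2A_i^-)/3$. Thus
\[
(1-\lambda)(v_i^H-v_i^L)=\frac{A_i^+-A_i^-}{6}\le\frac{A_i^++2A_i^-}{4}=\lambda v_i^L .
\]
Since $\E[A_i^+-A_i^-]=2\E\varepsilon_iv_i$, Lemma~\ref{lem.binary} bounds the loss below by $W(v)/3$. By Lemma~\ref{lem.width}, this is at least $C(v)/6$.

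It remains to prove tightness. For the first prior, let $k$ buyers have independent values that are uniform on $\{0,1\}$, and let the others have value zero. Then $\bar S-\Pi^*\le\bar S=k/2$. For any summary $u$, independence gives $\MI(v;u)\ge\sum_{i\le k}\MI(v_i;u)$. For $i\le k$, Pinsker's inequality gives $\MI(v_i;u)\ge2\Var(\E[v_i\mid u])$, while $\E(v_i-u_i)^2\ge\frac14-\Var(\E[v_i\mid u])$. Hence $C(v)\ge k/4$.

For the second prior, form $k$ independent groups of $n=\lfloor I/k\rfloor\ge2$ buyers, and give any remaining buyers value zero. Draw independent signals with $\lambda=n^{-1/3}$. Within a group, let $D$ be the number of low signals, and put
\[
\sigma=\sqrt{n\lambda(1-\lambda)}=\frac{\sqrt{1-\lambda}}{\lambda},\qquad Z=\frac{D-n\lambda}{\sigma},\qquad \Psi=\max\{-1,\min\{Z,1\}\}.
\]
The members of the group have a common value in $\{0,1\}$. Given the signals, it equals $1$ with probability $\hat v=\frac12-\frac18(\Psi-\E\Psi)\in[\frac14,\frac34]$. This defines an information structure and a prior with $H(v)\le k\log2$.

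For a member of a group, $(1-\lambda)(v_i^H-v_i^L)\le(1-\lambda)/(8\sigma)\le\lambda/4\le\lambda v_i^L$. Moreover $\Cov(\hat v,\one\{s_i\text{ is low}\})=-\lambda(1-\lambda)\E[v_i^H-v_i^L]$. Each group therefore contributes
\[
-\frac{\Cov(\hat v,D)}{\lambda}=\frac{\sigma\,\E[Z\Psi]}{8\lambda}=n^{2/3}\cdot\frac{\sqrt{1-\lambda}\ \E\min\{Z^2,|Z|\}}{8}
\]
to the bound in Lemma~\ref{lem.binary}. The last fraction is positive for each $n\ge2$, and it has a positive limit by the central limit theorem. It is thus bounded away from zero. Since $n\ge I/(2k)$, the total loss is at least $c_0I^{2/3}k^{1/3}$. \qed

\begin{proof}[Proof of Corollary \ref{cor.entropy}]
By Theorem~\ref{thm.unlimited} and $C(v)\le H(v)$, it suffices to show that $C(v)=o(I)$ implies $H(v)=o(I)$. Take summaries of cost $o(I)$, and estimate $v_i$ by the grid point nearest to $u_i$. By Markov's inequality, the probability of error, averaged over $i$, tends to zero. Fano's inequality and the concavity of the binary entropy give $\sum_iH(v_i\mid u)=o(I)$. Finally, $H(v)\le\MI(v;u)+\sum_iH(v_i\mid u)$.
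\end{proof}

\section{Generalization}\label{sec.general}

When values have idiosyncratic components, their complexity is of order $I$, and the bounds above do not identify the limiting guarantee. We now compute it for a standard class of such markets.

Let $d=1$ and $X=\{x\in[0,1]^I:\sum_ix_i\le\kappa I\}$, where $\kappa\in(0,1]$ is fixed. A common state $\theta$ is drawn from a distribution $w^0$ with full support on a finite set $\Theta$. Given $\theta$, the values are independent draws from a distribution $F_\theta$ on $[0,1]$. Neither $w^0$ nor the $F_\theta$ depend on $I$. As before, information is unrestricted, so a buyer need not know his own value.

For a distribution $F$ on $[0,1]$ and a unit cost $c\in[0,1]$, let
\[
\pi(F,c)=\inf_G\ \sup_{\rho\in[0,1]}(\rho-c)\,G([\rho,1]),
\]
where $G$ ranges over the mean-preserving contractions of $F$. This is the lowest monopoly profit over the information structures of one buyer; $\pi(F,0)$ is the value studied by Roesler and Szentes (2017). For $w\in\Delta(\Theta)$, let $F_w$ be the distribution whose \emph{quantile function} is $\sum_\theta w_\theta F_\theta^{-1}$. Define
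\[
\phi(w)=\inf_{c\in[0,1]}\big\{\kappa c+\pi(F_w,c)\big\},
\]
and let $\vex\phi$ be the largest convex function below $\phi$ on $\Delta(\Theta)$.

\begin{theorem}\label{thm.limit}
In this market, $\displaystyle\lim_{I\to\infty}\Pi^*/I=\vex\phi\,(w^0)$.
\end{theorem}

With one state and $\kappa=1$, the limit is $\pi(F,0)$, which is Du's optimal guarantee for one buyer. If every $F_\theta$ is a point mass, then the value is common, $\phi$ is linear, and the limit is the full surplus $\kappa\,\E v_1$.

The formula has the form of the value of a repeated game with incomplete information (Aumann and Maschler, 1995), with Nature as the informed player. Nature may disclose something about $\theta$ publicly. She then tells each buyer something about his rank in $F_\theta$, which reveals nothing more about $\theta$. The seller's reply is an approachability strategy in the sense of Blackwell (1956).

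\subsection{An Upper Bound}

Write $w^0$ as a finite convex combination $\sum_ka_kw^k$, and let $k$ be a public signal about $\theta$ that has probability $a_k$ and posterior $w^k$. Choose any costs $c_k\in[0,1]$ and any mean-preserving contractions $G_k$ of $F_{w^k}$.

Let $v_i=F_\theta^{-1}(\omega_i)$, where the $\omega_i$ are independent, uniform on $[0,1]$, and independent of $(\theta,k)$. Then $\E[v_i\mid k,\omega]=F_{w^k}^{-1}(\omega_i)$. Every mean-preserving contraction is the distribution of a posterior mean (Strassen, 1965). So, given $k$, we can garble each $\omega_i$ independently into a signal $s_i\sim G_k$ with $\E[v_i\mid k,s]=s_i$. Buyer $i$ observes $(k,s_i)$.

Given $k$, the buyers have independent private values, and every finite mechanism has an equilibrium (Milgrom and Weber, 1985). In equilibrium each buyer chooses from a menu of expected allocations and payments that includes opting out. No such menu earns more than the best posted price (Myerson, 1981; Riley and Zeckhauser, 1983). Thus $\E[P_i-c_kq_i\mid k]\le\sup_\rho(\rho-c_k)G_k([\rho,1])$. Summing over $i$ and using $\sum_iq_i\le\kappa I$ gives
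\[
\Pi^*/I\le\sum_ka_k\Big[\kappa c_k+\sup_\rho(\rho-c_k)G_k([\rho,1])\Big].
\]
The infimum over all our choices is $\vex\phi(w^0)$. This bound holds for every $I$.

\subsection{A Sequential Mechanism with Menus}

By a \emph{menu} we mean a mechanism for one buyer and one unit, together with rates $\alpha$. In this subsection $\Rev(v,m)$ is the virtual revenue of a menu. It is affine in $v\in[0,1]$. The following version of Du's one-buyer theorem allows a cost and an arbitrary prior. It is proved in the appendix.

\begin{lemma}\label{lem.menu}
For every distribution $F$ on $[0,1]$, $c\in[0,1]$ and $\epsilon>0$, there is a menu with
\[
\int\min_m\big[\Rev(v,m)-c\,q(m)\big]\,dF(v)\ge\pi(F,c)-2\epsilon .
\]
\end{lemma}

Since $w^0$ has full support, $\vex\phi$ has a supporting hyperplane there. So there is $\beta\in\R^\Theta$ with $\beta\cdot w^0=\vex\phi(w^0)$ and $\beta\cdot w\le\phi(w)$ for all $w$. Taking $c=1$ shows that $\phi\le\kappa$, and hence $\beta_\theta\le\kappa$ for all $\theta$.

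Fix $\epsilon>0$, and consider the inequality
\begin{equation}\label{eq.menu}
\int\min_m\big[\Rev(v,m)-c\,q(m)\big]\,dF_w(v)\ge\beta\cdot w-\kappa c-3\epsilon .
\end{equation}
For each $(w,c)\in\Delta(\Theta)\times[0,1]$, Lemma~\ref{lem.menu} gives a menu that satisfies it strictly. For a fixed menu, both sides are continuous in $(w,c)$. By compactness, there is a finite list of menus such that every $(w,c)$ satisfies \eqref{eq.menu} with some menu in the list. Let $\Lambda$ bound $|\Rev|$ and its slope in $v$ over this list.

The seller forms $N$ blocks of $n=\lfloor I/N\rfloor$ buyers, ignores any others, and sets aside a stock of $\kappa nN$ units. She serves the blocks in order, and stops when fewer than $n$ units remain. Before block $t$ she computes a point $(w_t,c_t)$ from the earlier messages, by a rule given below. She offers everyone in the block a menu from the list that satisfies \eqref{eq.menu} at $(w_t,c_t)$. A buyer's message specifies a choice from each menu in the list.

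Whether a buyer is served, and which menu he faces, do not depend on his own message. He can change his choice in one menu without changing the others. By \eqref{eq.obedience}, the expected revenue in every BCE is therefore at least the expected sum of $\Rev(v_i,m_i)$ over the buyers served, each evaluated in the menu that he faces.

Let $\zeta_t$ be the empirical distribution of the choices in block $t$, and let $\hat q_t$ be the average allocation in that block. Let $g_t(\theta)$ be the minimum of $\E\Rev(v,m)$ over all couplings of $v\sim F_\theta$ and $m\sim\zeta_t$. Define the linear function
\[
L_t(w,c)=w\cdot(g_t-\beta)+c\,(\kappa-\hat q_t).
\]
By the rearrangement inequality, the minimum in $g_t(\theta)$ is attained by matching higher values with lower slopes of $\Rev$. That is,
\[
g_t(\theta)=\int_0^1\Rev\big(F_\theta^{-1}(\omega),m_t(\omega)\big)\,d\omega,
\]
where $m_t(\cdot)$ has distribution $\zeta_t$ and lists the choices in order of decreasing slope. The function $m_t$ does not depend on $\theta$, and $\Rev$ is affine in $v$. So $w\cdot g_t=\int_0^1\Rev(F_w^{-1}(\omega),m_t(\omega))\,d\omega$, and \eqref{eq.menu} gives
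\begin{equation}\label{eq.halfspace}
L_t(w_t,c_t)\ge-3\epsilon .
\end{equation}

The seller can compute $L_t$ from the messages. She updates $(w_t,c_t)$ by projected gradient descent on these functions, over $\Delta(\Theta)\times[0,1]$ and with step $N^{-1/2}$. The regret bound of Zinkevich (2003) states that, for every $\tau\le N$ and every $(w,c)$,
\begin{equation}\label{eq.ogd}
\sum_{t\le\tau}L_t(w,c)\ge\sum_{t\le\tau}L_t(w_t,c_t)-\Gamma\sqrt N ,
\end{equation}
where $\Gamma$ depends only on the diameter of the domain and on a bound for the gradients. Here $\Gamma$ does not depend on $N$ or $I$.

Let $\tau$ be the number of blocks served, and let $w$ put all its weight on $\theta$. If $\tau=N$, take $c=0$. If $\tau<N$, take $c=1$. In the latter case $\sum_{t\le\tau}\hat q_t>\kappa N-1$, so
\[
\sum_{t\le\tau}(\hat q_t-\kappa)\ge\kappa(N-\tau)-1\ge\beta_\theta(N-\tau)-1 .
\]
In both cases \eqref{eq.halfspace} and \eqref{eq.ogd} give, for every $\theta$ and every message profile,
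\[
\sum_{t\le\tau}g_t(\theta)\ge N\beta_\theta-3\epsilon N-\Gamma\sqrt N-1 .
\]

Now let $\theta$ be the realized state. For each $t\le N$, let $D_t$ be the $1$-Wasserstein distance between $F_\theta$ and the empirical distribution of the values in block $t$. If block $t$ is served, its total virtual revenue is at least $n(g_t(\theta)-\Lambda D_t)$. The distribution of $D_t$ does not depend on the BCE, and $\E D_t\to0$ as $n\to\infty$ by the law of large numbers. Therefore
\[
\liminf_{I\to\infty}\Pi^*/I\ge\beta\cdot w^0-3\epsilon-\frac{\Gamma\sqrt N+1}{N}.
\]
Letting $N\to\infty$ and then $\epsilon\to0$ proves Theorem~\ref{thm.limit}. \qed

\section{Conclusion}

In a large market with bounded values and boundedly many packages, a seller who does not know the buyers' information can guarantee the full surplus, up to a vanishing loss per buyer, exactly when some fixed allocation is nearly efficient and the values for it have sublinear complexity. A common value is the simplest example. Whenever any mechanism succeeds, sequential posted prices do too. Two questions remain open: the corresponding characterization for markets whose surplus is small relative to the number of buyers, and the exact limiting guarantee for general stationary values with a positive entropy rate.

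\newpage
\appendix
\noindent{\LARGE\bf Appendix}

\section{Proofs for Section \ref{sec.general}}

\begin{proof}[Proof of Lemma \ref{lem.menu}]
Let $B=\{c,c+\epsilon,c+2\epsilon,\dots\}\cap[c,1]$. For each price $\rho'\in(c,1]$ there is $\rho\in B$ with $\rho'-\epsilon\le\rho<\rho'$. So every mean-preserving contraction $G$ of $F$ satisfies
\[
\max_{\rho\in B}(\rho-c)\,G((\rho,1])\ge\pi(F,c)-\epsilon .
\]
As $G$ varies, the vectors $\big((\rho-c)G((\rho,1])\big)_{\rho\in B}$ form a bounded convex subset of $\R^B$. By the minimax theorem, applied to its closure, there is a lottery $\sigma\in\Delta(B)$ such that
\[
\sum_{\rho\in B}\sigma(\rho)\,(\rho-c)\,G((\rho,1])\ge\pi(F,c)-\epsilon\qquad\text{for all such }G .
\]
Let a message be a set $m\subseteq B$ of acceptable prices, with $q(m)=\sum_{\rho\in m}\sigma(\rho)$ and $P(m)=\sum_{\rho\in m}\sigma(\rho)\rho$. The empty set is the opt-out.

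In a BCE, the distribution $G$ of $\E[v\mid m]$ is a mean-preserving contraction of $F$. By obedience, a message $m$ of positive probability contains every $\rho$ with $\sigma(\rho)>0$ and $\rho<\E[v\mid m]$. No price in $B$ is below $c$. Hence $\E[P-cq]\ge\pi(F,c)-\epsilon$ in every BCE. Lemma~\ref{lem.dual} with $f=cq$ now provides the required rates $\alpha$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item \textsc{Aumann, R. J. and M. Maschler} (1995): \emph{Repeated Games with Incomplete Information}, MIT Press.
\item \textsc{Balcan, M.-F., A. Blum, J. Hartline, and Y. Mansour} (2008): ``Reducing Mechanism Design to Algorithm Design via Machine Learning,'' \emph{Journal of Computer and System Sciences}, 74, 1245--1270.
\item \textsc{Bergemann, D., B. Brooks, and S. Morris} (2017): ``First-Price Auctions with General Information Structures: Implications for Bidding and Revenue,'' \emph{Econometrica}, 85, 107--143.
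\item \textsc{Bergemann, D. and S. Morris} (2016): ``Bayes Correlated Equilibrium and the Comparison of Information Structures in Games,'' \emph{Theoretical Economics}, 11, 487--522.
\item \textsc{Blackwell, D.} (1956): ``An Analog of the Minimax Theorem for Vector Payoffs,'' \emph{Pacific Journal of Mathematics}, 6, 1--8.
\item \textsc{Brooks, B. and S. Du} (2021): ``Optimal Auction Design with Common Values: An Informationally Robust Approach,'' \emph{Econometrica}, 89, 1313--1360.
\item \textsc{Brooks, B. and S. Du} (2024a): ``On the Structure of Informationally Robust Optimal Mechanisms,'' \emph{Econometrica}, 92, 1391--1438.
\item \textsc{Brooks, B. and S. Du} (2024b): ``Dual Reductions and the First-Order Approach for Informationally Robust Mechanism Design,'' Working paper.
\item \textsc{Brooks, B., S. Du, and L. Zhang} (2025): ``An Informationally-Robust Market Model of Perfect Competition,'' Becker Friedman Institute Working Paper 2025-16.
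\item \textsc{Cesa-Bianchi, N. and G. Lugosi} (2006): \emph{Prediction, Learning, and Games}, Cambridge University Press.
\item \textsc{Cover, T. M. and J. A. Thomas} (2006): \emph{Elements of Information Theory}, Wiley, 2 ed.
\item \textsc{Cr\'emer, J. and R. P. McLean} (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56, 1247--1257.
\item \textsc{Du, S.} (2016): ``Robust Mechanisms Under Common Valuation,'' arXiv:1603.06165. Revised version in \emph{Econometrica}, 86 (2018), 1569--1588.
\item \textsc{Kleinberg, R. and T. Leighton} (2003): ``The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions,'' \emph{Proceedings of FOCS}.
\item \textsc{Milgrom, P. R. and R. J. Weber} (1985): ``Distributional Strategies for Games with Incomplete Information,'' \emph{Mathematics of Operations Research}, 10, 619--632.
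\item \textsc{Myerson, R. B.} (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\item \textsc{Riley, J. and R. Zeckhauser} (1983): ``Optimal Selling Strategies: When to Haggle, When to Hold Firm,'' \emph{Quarterly Journal of Economics}, 98, 267--289.
\item \textsc{Roesler, A.-K. and B. Szentes} (2017): ``Buyer-Optimal Learning and Monopoly Pricing,'' \emph{American Economic Review}, 107, 2072--2080.
\item \textsc{Schalkwijk, J. P. M. and T. Kailath} (1966): ``A Coding Scheme for Additive Noise Channels with Feedback, Part I,'' \emph{IEEE Transactions on Information Theory}, 12, 172--182.
\item \textsc{Sion, M.} (1958): ``On General Minimax Theorems,'' \emph{Pacific Journal of Mathematics}, 8, 171--176.
\item \textsc{Strassen, V.} (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.
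\item \textsc{Zhang, L.} (2026): ``Coarse Revenue Guarantee in First Price Auction and Beyond,'' arXiv:2610.24901.
\item \textsc{Zinkevich, M.} (2003): ``Online Convex Programming and Generalized Infinitesimal Gradient Ascent,'' \emph{Proceedings of ICML}.
\end{list}

\end{document}
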